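# Equivalent dynamic priority policies for 2-class M/G/1 queues: variability orderings and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay dependent priority (DDP), earliest due date (EDD), relative priority (RP) and probabilistic priority (PP) can be tuned to give the same mean waiting times in a non-preemptive 2-class M/G/1 queue. We ask which of them each class should prefer once this is done. We assume that service times have finite third moments, and that one class is *favoured*, meaning that it has the smaller mean wait without having strict priority.

Our first result is that DDP and EDD are always comparable in the convex order, in opposite directions for the two classes. The favoured class has the less variable wait under DDP, and the other class has it under EDD. Our second result is that RP gives both classes a strictly larger waiting time variance than DDP, although it gives the disfavoured class a strictly smaller queue length variance. Finally, we show that these results imply every comparison of a class's waiting time variance between the four policies that is valid for all such queues.

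## 1 Introduction

A provider who shares one server between two kinds of traffic often states service levels in terms of mean waiting times. Dynamic priority policies suit this purpose, since one parameter moves the vector of means between the two strict priority vectors. Well known examples are delay dependent priority (see [2]), earliest due date (see [3]), head of line priority jump (HOL-PJ, see [4]), relative priority (see [5]) and probabilistic priority (see [6]).

Gupta, Hemachandra and Venkateswaran [1] showed that each of these families is *complete* in the 2-class M/G/1 queue, that is, it achieves every achievable vector of means. They also found parameter transformations between DDP, EDD, HOL-PJ and RP. A control problem which involves only means can therefore be solved in whichever family is most convenient. Customers, however, experience the whole waiting time distribution. This raises the question studied here: *when the policies give the same means, does a class have a preference among them which holds for all loads and service time distributions?*

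For a single class, such comparisons are classical. First come first served (FCFS) minimizes the variance and every convex cost of waiting (see [7], [8]). Random order of service multiplies the FCFS second moment by $2/(2-\rho)$ (see [9]), and similar relations hold within each class under strict priorities (see [10], [11]). These results compare DDP with RP at three points of the achievable segment, namely its two ends and the global FCFS point. Moyal [12] proved that EDD minimizes convex costs of lateness. That result pools all customers and does not say what happens to an individual class.

At the other points of the segment, the policies have mostly been analysed one at a time. Waiting time transforms are known for DDP (see [13]), and transform and moment equations are known for RP (see [14]). The delayed accumulating priority queue of [15] interpolates between DDP and EDD, and its members are compared numerically in [16]. Recently, Gurushankar et al. [17] found the best non-decreasing index policy for a preemptive 2-class M/M/1 queue in which one class has a linear cost. We know of no general class by class comparison of the policies of [1] away from the three special points.

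Let class 1 be the favoured class. Our contributions are as follows.

1. **DDP against EDD.** In the convex order, the wait of class 1 is smaller under DDP and the wait of class 2 is smaller under EDD. This follows from a single crossing principle which also covers nonlinear rules.
2. **DDP against RP.** Both waiting time variances are larger under RP. The queue length variance under RP is larger for class 1 but smaller for class 2.
3. **A complete ranking.** No further comparison of waiting time variances holds in general. In particular, PP can be the best or the worst of the four policies for either class.

The three parts use different methods. For the first, we view the overtaking of each class 2 customer as a stopped planar random walk. For the second, we use a quadratic form in the queue lengths whose expectation is the same for all equivalent policies. For the third, we construct queues in which the means and the variances are governed by different time scales. The comparison with RP is proved for variances only, and we leave its convex order version open.

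### 1.1 Paper organization

Section 2 defines the model and the policies. Section 3 states the comparison results and Section 4 applies them. Section 5 lists open questions. Lemmas are proved in Appendix A and theorems in Appendix B.

## 2 Parametrized dynamic priority policies and their equivalence

Customers of class $i\in\{1,2\}$ arrive in a Poisson stream of rate $\lambda_i>0$. Their service times are independent copies of $S_i>0$, with $E(S_i^3)<\infty$, and all these inputs are independent. Put
$$\lambda=\lambda_1+\lambda_2,\qquad \rho_i=\lambda_iE(S_i),\qquad \rho=\rho_1+\rho_2<1,\qquad W_0=\tfrac12\sum_i\lambda_iE(S_i^2).$$

All policies are non-preemptive, non-anticipative and work conserving. In steady state, $W_i$ is the waiting time in queue of class $i$, $w_i=E(W_i)$, and $Q_i$ is the number of class $i$ customers waiting. A superscript indicates the policy. The length of a busy period and the number served in it do not depend on the policy and have finite third moments. Hence all second moments used below are finite. Kleinrock's conservation law reads
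$$\rho_1w_1+\rho_2w_2=\rho\bar w,\qquad \bar w=W_0/(1-\rho).$$

We write $X\le_{cx}Y$ if $Ef(X)\le Ef(Y)$ for every convex $f$. Equivalently, the means agree and $E(X-t)^+\le E(Y-t)^+$ for all $t$.

### 2.1 DDP, EDD and HOL-PJ policies

A *switching curve* is a non-decreasing 1-Lipschitz function $\varphi:[0,\infty)\to[0,\infty)$. The policy $\varphi$ serves each class in FCFS order. Suppose both classes are waiting at a service completion, and the oldest customers of classes 1 and 2 have waited $x$ and $y$. Then class 1 is served if and only if $x\ge\varphi(y)$.

- DDP with ratio of accumulation rates $\beta=b_2/b_1\le1$ is the curve $\beta y$.
- EDD with difference of urgency numbers $u=u_2-u_1\ge0$ is the curve $(y-u)^+$.
- HOL-PJ with jump time $u$ gives the same service order as EDD, so all statements about EDD apply to it.

Under these policies the wait of a customer does not depend on later arrivals of its own class. By the distributional Little's law (see [18]),
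$$Q_i\ \overset{d}{=}\ \text{Poisson}(\lambda_iW_i). \tag{1}$$

### 2.2 Relative and probabilistic priority policies

RP has weights $p_1=p$ and $p_2=q=1-p$. If $n_1,n_2$ customers are waiting, each customer of class $i$ is chosen next with probability $p_i/(n_1p_1+n_2p_2)$.

PP serves each class in FCFS order. Whenever both classes are waiting, it picks the class by an independent toss of a coin with fixed bias.

### 2.3 Equivalent policies

Two policies are *equivalent* if they give the same vector $\mathbf w=(w_1,w_2)$. We say that $\mathbf w$ *favours class 1* if it lies strictly between the global FCFS vector $(\bar w,\bar w)$ and the vector of strict priority to class 1. Up to relabelling the classes, this covers every achievable vector except the three special points.

By [1], such a vector is achieved by DDP with some $\beta\in(0,1)$, by EDD with some $u\in(0,\infty)$, by RP with some $p\in(\frac12,1)$, and by PP. The superscripts DDP, EDD, RP and PP refer to these equivalent policies.

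## 3 Variability of equivalent policies

### 3.1 EDD based dynamic priority policy

The EDD curve lies below the DDP curve for small $y$ and above it for large $y$. The following lemma shows that this alone orders the waiting times.

**Lemma 3.1.** *Let $\varphi(y)=(\alpha+\beta y)^+$ with $\alpha\in\mathbb R$ and $0\le\beta\le1$, and let $\psi$ be any switching curve. Suppose that, for some $y^*\in[0,\infty]$, we have $\psi\le\varphi$ on $[0,y^*)$ and $\psi\ge\varphi$ on $(y^*,\infty)$. If the two policies are equivalent, then*
$$W_1^{\varphi}\le_{cx}W_1^{\psi}\qquad\text{and}\qquad W_2^{\psi}\le_{cx}W_2^{\varphi}.$$

*Proof.* See Appendix A.

**Theorem 3.2.** *If $\mathbf w$ favours class 1, then*
$$W_1^{DDP}\le_{cx}W_1^{EDD}\qquad\text{and}\qquad W_2^{EDD}\le_{cx}W_2^{DDP}.$$
*The same orderings hold for $Q_1$ and $Q_2$. The four resulting variance inequalities are strict.*

*Proof.* See Appendix B.

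### 3.2 Relative priority policy

RP is not given by a switching curve, so we work with moments. Let $M_i=E[Q_i(Q_i-1)]/\lambda_i^2$. Let $A_i$ be the same quantity with $Q_i$ observed at the start of a service of the other class. Define
$$\delta=1-\rho,\quad \gamma=1-\beta,\quad g=1-\rho_1\gamma,\quad \omega=\frac{\delta\beta}{1+\delta},\quad \kappa=\frac{2\gamma}{2-\omega},\quad \Gamma=1+\omega(1-\rho_1\kappa),$$
$$c_i=\tfrac12\lambda_iE(S_i^2),\qquad G=\tfrac16\sum_i\lambda_iE(S_i^3),\qquad K=2\bar w^2+2c_1\gamma w_2+\frac{2G}{\delta}.$$

**Lemma 3.3.** *Let $\mathbf w$ favour class 1.*

*(a) Under both DDP and RP, $(1-\rho_1)M_1-\rho_2A_1=2(c_1w_1+c_2\beta w_2+G)$.*

*(b) Under DDP, $E(W_i^2)=M_i$, $M_2=K/g^2$ and $A_1=\beta^2K/g^2$.*

*(c) Under RP, $\gamma=(p-q)/(p+\delta q)$, and there is a number $U$ such that*
$$\Gamma U=\gamma\Big(M_2+\frac{2\omega\bar w^2}{g}\Big),\qquad K=M_2-\rho_1(2-\rho_1\kappa)U, \tag{2}$$
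$$A_1=M_2-(2-\kappa)U,\qquad qA_2=p(M_2-U). \tag{3}$$
*Moreover, with $j$ denoting the class other than $i$,*
$$\big(1-\rho_jp_j-\tfrac12\rho_i\big)E(W_i^2)=(1-\rho_jp_j)M_i+\rho_jp_iA_i. \tag{4}$$

*Proof.* See Appendix A.

The first identity in (c) is the transformation between DDP and RP found in [1]. The others determine the second moments explicitly and lead to the following comparison.

**Theorem 3.4.** *If $\mathbf w$ favours class 1, then for $\{i,j\}=\{1,2\}$,*
$$\frac{E[(W_i^{RP})^2]}{E[(W_i^{DDP})^2]}>\frac{1-\rho_jp_j}{1-\rho_jp_j-\rho_i/2}>1. \tag{5}$$
*For $i=2$ the left side is less than 2, and this constant cannot be lowered. The queue lengths satisfy*
$$\operatorname{Var}Q_1^{DDP}<\operatorname{Var}Q_1^{RP},\qquad \operatorname{Var}Q_2^{RP}<\operatorname{Var}Q_2^{DDP}.$$

*Proof.* See Appendix B.

Thus, for the disfavoured class, queue length and waiting time rank the two policies in opposite ways.

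### 3.3 Probabilistic priority policy and the complete ranking

**Lemma 3.5.** *Each of the following occurs in some queue with bounded, class dependent service times, at some vector which favours class 1.*

*(a) Among the four policies, PP has strictly the smallest $\operatorname{Var}W_1$ and strictly the largest $\operatorname{Var}W_2$.*

*(b) Among the four policies, PP has strictly the largest $\operatorname{Var}W_1$ and strictly the smallest $\operatorname{Var}W_2$.*

*(c) $\operatorname{Var}W_1^{EDD}<\operatorname{Var}W_1^{RP}$.*

*(d) $\operatorname{Var}W_1^{RP}<\operatorname{Var}W_1^{EDD}$.*

*Proof.* See Appendix A.

Theorems 3.2 and 3.4 and Lemma 3.5 settle every pair of policies for each class. Together they give the answer to our question.

**Theorem 3.6.** *In every queue of Section 2 and at every vector which favours class 1,*
$$\operatorname{Var}W_1^{DDP}<\min\{\operatorname{Var}W_1^{EDD},\operatorname{Var}W_1^{RP}\},$$
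$$\operatorname{Var}W_2^{EDD}<\operatorname{Var}W_2^{DDP}<\operatorname{Var}W_2^{RP}.$$
*Every other inequality $\operatorname{Var}W_i^{\pi}\le\operatorname{Var}W_i^{\pi'}$ between distinct policies among DDP, EDD, RP and PP fails for some such queue and vector.*

## 4 Applications of the orderings

### 4.1 Implementing a mean optimal solution

The revenue and utility problems in [1] are solved over RP, whose parameter is convenient for optimization. Suppose the optimum favours one class. By Theorem 3.4, implementing it with the equivalent DDP keeps every objective and constraint that depends only on means, and reduces the waiting time variance of both classes.

Table 1, computed from Lemma 3.3, shows that the reduction can be large.

| Policy | $w_1$ | $w_2$ | $\operatorname{Var}W_1$ | $\operatorname{Var}W_2$ | $\operatorname{Var}Q_1$ | $\operatorname{Var}Q_2$ |
|---|---|---|---|---|---|---|
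| DDP, $\beta=3/8$ | 2.67 | 5.33 | 8.89 | 47.41 | 2.49 | 9.72 |
| RP, $p=3/4$ | 2.67 | 5.33 | 19.93 | 93.69 | 2.65 | 9.58 |

*Table 1: Exponential service times of mean 1, with $\lambda_1=\lambda_2=0.4$.*

### 4.2 Delayed accumulating priority

The policy of [15] lets class 2 accumulate priority only after a delay $u$. Its switching curve is $\beta(y-u)^+$ with $0<\beta\le1$. DDP is the case $u=0$ and EDD is the case $\beta=1$.

Consider two equivalent members of this family with delays $u<u'$. The difference $\beta'(y-u')^+-\beta(y-u)^+$ is non-positive on $[0,u']$ and affine afterwards, so Lemma 3.1 applies. Hence, at fixed means, *a longer delay increases $W_1$ and decreases $W_2$ in the convex order.* In particular, for every target $t$, the mean tardiness $E(W_i-t)^+$ of each class is monotone in the delay.

### 4.3 The lowest class in an $N$-class queue

With $N$ classes, DDP serves the customer with the largest value of $b_i\times\text{wait}$, and EDD serves the customer with the largest value of $\text{wait}-u_i$.

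**Theorem 4.1.** *Consider an $N$-class queue under the assumptions of Section 2, in which classes $1,\dots,N-1$ have a common service time distribution. Let $0<b_N\le b_j$ and $u_N\ge u_j$ for all $j$. If DDP and EDD give class $N$ the same mean wait, then $W_N^{EDD}\le_{cx}W_N^{DDP}$.*

*Proof.* See Appendix B.

The means of the other classes need not be matched.

## 5 Discussion

Policies which are equivalent for means differ in variability in a systematic way. Among DDP, EDD and RP, the favoured class always has its smallest waiting time variance under DDP, and the other class always has it under EDD. The position of PP depends on the queue.

Two questions remain. We do not know whether $W_i^{DDP}\le_{cx}W_i^{RP}$, since Theorem 3.4 compares only second moments. For more than two classes, Theorem 4.1 treats only the lowest class, and it is natural to ask whether the highest class always prefers DDP.

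## Appendix A: Proofs of lemmas

### Proof of Lemma 3.1

**Step 1: a stopped walk for each class 2 customer.** Let a busy period start at time 0 with a service of length $t_0$. The later class 1 customers have arrival times $a_1<a_2<\cdots$ and service times $\sigma_1,\sigma_2,\dots$. Define $a'_n$ and $\sigma'_n$ likewise for class 2. Put
$$t(m,n)=t_0+\sum_{k\le m}\sigma_k+\sum_{k\le n}\sigma'_k,$$
$$P(m,n)=\big(x(m,n),y(m,n)\big)=\big(t(m,n)-a_{m+1},\ t(m,n)-a'_{n+1}\big).$$
After $m$ and $n$ of these customers have been served, $P(m,n)$ gives the waits of the next customer in each class. A negative coordinate means that the class is empty.

The busy period contains $N_1$ and $N_2$ of these customers, whatever the policy. For $0\le n<N_2$, let $\tau_n$ be the number of the later class 1 customers served before class 2 customer $n+1$ under a switching curve $\chi$. Let $\theta_n$ be the same number under strict priority to class 2. With $\theta_{-1}=\tau_{-1}=0$,
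$$\theta_n=\min\{m\ge\theta_{n-1}:y(m,n)\ge0\},$$
$$\tau_n=\min\{m\ge\tau_{n-1}:y(m,n)\ge0,\ x(m,n)<\chi(y(m,n))\}.$$
We claim that
$$\tau_n=\min\{m\ge\theta_n:x(m,n)<\chi(y(m,n))\}. \tag{6}$$

We use induction on $n$. Since $\tau_{n-1}\ge\theta_{n-1}$ and $y$ increases with $m$, the definition of $\tau_n$ is (6) with the extra restriction $m\ge\tau_{n-1}$. If $\theta_n\le m<\tau_{n-1}$, the induction hypothesis gives $x\ge\chi(y)$ at $(m,n-1)$. Passing to $(m,n)$ raises $x$ by $\sigma'_n$ and raises $y$ by at most $\sigma'_n$. As $\chi$ is non-decreasing and 1-Lipschitz, $x\ge\chi(y)$ still holds. So the restriction can be dropped, which proves (6).

Let $\mathcal F_m$ be generated by $t_0$, all class 2 data, $a_1,\dots,a_{m+1}$ and $\sigma_1,\dots,\sigma_m$. For fixed $n$, the sequence $P(\cdot,n)$ is a random walk in this filtration. Its steps are distributed as $(S_1-I,S_1)$, where $I$ is an independent exponential variable of rate $\lambda_1$. If we set $\theta_n=\tau_n=\infty$ for $n\ge N_2$, both are stopping times.

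**Step 2: one functional describes both classes.** For bounded $h$ define
$$\nu_\chi(h)=\lambda(1-\rho)\,E\sum_{n<N_2}\ \sum_{\theta_n\le m<\tau_n}h(P(m,n)).$$
Here $\lambda(1-\rho)$ is the rate of busy periods. The sum has at most $N_1N_2$ terms, so it is integrable.

Let $f$ be convex, non-decreasing and Lipschitz on $\mathbb R$, and put
$$h_1(x,y)=Ef(x+S_2)-f(x),\qquad h_2(x,y)=Ef(y+S_1)-f(y).$$
Both functions are bounded and coordinatewise non-decreasing. With the superscript 21 denoting strict priority to class 2, we have
$$\lambda_1Ef(W_1^\chi)=\lambda_1Ef(W_1^{21})-\nu_\chi(h_1),\qquad \lambda_2Ef(W_2^\chi)=\lambda_2Ef(W_2^{21})+\nu_\chi(h_2). \tag{7}$$

To see this, note that class 2 customer $n+1$ waits $y(\tau_n,n)$ instead of $y(\theta_n,n)$. Its extra cost is the sum of $f(y(m,n)+\sigma_{m+1})-f(y(m,n))$ over $\theta_n\le m<\tau_n$. Class 1 customer $m+1$ waits $x(m,r)$ with $r=\#\{n:\tau_n\le m\}$ instead of $r=\#\{n:\theta_n\le m\}$. Its saving is the sum of $f(x(m,n)+\sigma'_{n+1})-f(x(m,n))$ over those $n$ with $\theta_n\le m<\tau_n$.

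The event $\{\theta_n\le m<\tau_n\}$ and the point $P(m,n)$ depend neither on $\sigma_{m+1}$ nor on $\sigma'_{n+1}$. Averaging over these two variables and applying the renewal reward theorem gives (7).

Taking $f(x)=x$ in (7) shows that $\nu_\varphi(1)=\nu_\psi(1)$ for equivalent policies. It therefore suffices to prove that
$$\nu_\varphi(h)\ge\nu_\psi(h)\quad\text{for every bounded, coordinatewise non-decreasing }h. \tag{8}$$

**Step 3: ladder excursions.** Let $P_k=(X_k,Y_k)$ be a walk with the above steps and a fixed starting point, and let $Z_k=X_k-\beta Y_k$. Call $k\ge0$ a *ladder epoch* if $Z_k<Z_l$ for all $l<k$. The drift of $Z$ is negative, so the first positive ladder epoch $T$ has finite mean. Since $Y$ increases and $\beta\ge0$,
$$l\le k\ \text{ and }\ Z_l\le Z_k\quad\Longrightarrow\quad P_l\le P_k\ \text{ coordinatewise}. \tag{9}$$
Define
$$H(z)=\frac{1}{E(T)}\,E\Big[\sum_{k<T}h(P_k)\ \Big|\ P_0=z\Big].$$
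By translation invariance, $H$ is coordinatewise non-decreasing. Averaging a reward over an excursion is the idea behind the Gittins index [19]. An average of this kind also appears, for a constant threshold in an M/M/1 queue, in [17, Lemma 3.7].

Let $\zeta$ be an integrable stopping time and $c$ a constant. We prove two facts.

*(i) If $\zeta$ is a ladder epoch, and $H(P_k)\ge c$ at all ladder epochs $k<\zeta$, then $E\sum_{k<\zeta}(h(P_k)-c)\ge0$.*

*(ii) If $\zeta\ge1$, and $H(P_k)\le c$ at all ladder epochs $k<\zeta$, then $E\sum_{k<\zeta}(h(P_k)-c)\le H(P_0)-c\le0$.*

For (i), split the sum into complete excursions between ladder epochs. The excursion which starts at $k$ has conditional mean $E(T)(H(P_k)-c)\ge0$.

For (ii), note that (9) gives $H(P_k)\ge H(P_0)$ for $k<T$. On $\{\zeta<T\}$, the time $T$ is a ladder epoch of the walk restarted at $\zeta$. Hence (i) gives
$$E\sum_{\zeta\wedge T\le k<T}\big(h(P_k)-H(P_0)\big)\ge0.$$
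The same sum over all $k<T$ has mean zero. Therefore
$$E\sum_{k<\zeta\wedge T}(h(P_k)-c)\le(H(P_0)-c)\,E(\zeta\wedge T)\le H(P_0)-c.$$
By the same argument, each later excursion which starts before $\zeta$ contributes at most zero. This proves (ii).

**Step 4: comparison of the curves.** Fix $n$, and write $\tau$ and $\tau'$ for the stopping times (6) of $\varphi$ and $\psi$. If $y^*=\infty$, then $\tau\le\tau'$. The equality $\nu_\varphi(1)=\nu_\psi(1)$ then forces $\tau=\tau'$ almost surely, and (8) is trivial. Otherwise put $z^*=(\alpha+\beta y^*,y^*)$ and $c=H(z^*)$.

On $\{\tau'<\tau\}$, restart the walk at $\tau'$. There $\varphi(y)\le x<\psi(y)$, so $y\ge y^*$. All points visited from then until just before $\tau$ satisfy $y\ge y^*$ and $x\ge\alpha+\beta y$. They dominate $z^*$, so $H\ge c$ at each of them. Also, $\tau$ is the exit time from $\{X\ge0,\ Z\ge\alpha\}$, so by (9) it is a ladder epoch of the restarted walk. By (i),
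$$E\Big[\mathbf 1_{\{\tau'<\tau\}}\sum_{\tau'\le m<\tau}\big(h(P(m,n))-c\big)\Big]\ge0. \tag{10}$$

On $\{\tau<\tau'\}$, restart the walk at $\tau$. There $0\le\psi(y)\le x<\varphi(y)$, so $Z<\alpha$. At every ladder epoch before $\tau'$ we thus have
$$\psi(y)\le x<\alpha+\beta y\le\varphi(y).$$
This forces $y\le y^*$, so the point is dominated by $z^*$ and $H\le c$ there. By (ii),
$$E\Big[\mathbf 1_{\{\tau<\tau'\}}\sum_{\tau\le m<\tau'}\big(h(P(m,n))-c\big)\Big]\le E\Big[\mathbf 1_{\{\tau<\tau'\}}\big(H(P(\tau,n))-c\big)\Big]\le0. \tag{11}$$

Subtracting (11) from (10) and summing over $n$ gives $\nu_\varphi(h-c)\ge\nu_\psi(h-c)$. The constant cancels, and (8) follows. ∎

### Proof of Lemma 3.3

**Step 1: balance equations.** Put $z_i=1-s_i/\lambda_i\in[0,1]$ and $s=s_1+s_2$. Let $\Phi$ be the time stationary mean of $z_1^{Q_1}z_2^{Q_2}$, and let $\Phi_k$ be its mean just after a class $k$ service starts. Let
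$$\eta_k(s)=\lambda_k\big(1-Ee^{-sS_k}\big)=\rho_ks-c_ks^2+\tfrac16\lambda_kE(S_k^3)s^3+o(s^3).$$
We use two standard balance relations:
$$s\Phi=s_1\Phi_1+s_2\Phi_2, \tag{12}$$
$$\sum_k\big(s_k-\eta_k(s)\big)\Phi_k=\delta s. \tag{13}$$

Equation (12) equates the rates at which $z_1^{Q_1}z_2^{Q_2}$ falls at arrivals and rises at service starts. For (13), the customers present at a service start are those left at the previous completion, unless a busy period is starting. Busy periods start with class $k$ at rate $\delta\lambda_k$. Hence
$$\sum_k\lambda_kz_k\Phi_k=\sum_k(\lambda_k-\eta_k(s))\Phi_k+\delta\sum_k\lambda_k(z_k-1),$$
which is (13).

Define linear functionals $\langle\cdot\rangle_k$ on polynomials of degree at most two in symbols $x,y$ by
$$\Phi_k=\big\langle 1-(s_1x+s_2y)+\tfrac12(s_1x+s_2y)^2\big\rangle_k+o(s^2),$$
and define $\langle\cdot\rangle$ from $\Phi$ in the same way. Their values on monomials are normalized factorial moments. Setting $s_1=0$ or $s_2=0$ in (12), and using Little's law, gives
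$$\langle x\rangle_1=w_1,\qquad \langle y\rangle_2=w_2,\qquad \langle x^2\rangle_1=M_1,\qquad \langle y^2\rangle_2=M_2.$$
By definition, $\langle x^2\rangle_2=A_1$ and $\langle y^2\rangle_1=A_2$.

**Step 2: identities common to both policies.** Put $d=y-x$, $t=s_1$ and $U=\langle yd\rangle_2$. Then $s_1x+s_2y=sy-td$, and (13) becomes
$$t(\Phi_1-\Phi_2)+s\Phi_2-\eta_1\Phi_1-\eta_2\Phi_2=\delta s.$$
The coefficients of $t^2$ and $t^3$ show that $D_1=\langle d\rangle_k$ and $D_2=\langle d^2\rangle_k$ do not depend on $k$. The coefficients of $st$, $st^2$ and $s^2t$ give
$$\langle y\rangle_1=w_2+\delta D_1,\qquad \langle yd\rangle_1=U+\tfrac12\delta D_2,\qquad A_2=M_2+2\delta U-\rho_1\delta D_2-2W_0D_1. \tag{14}$$
The coefficient of $s^2$ gives $w_2-\rho_1D_1=\bar w$. Thus $D_1$ is the same for equivalent policies.

The coefficient of $s^3$, and its counterpart with the classes exchanged, give
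$$(1-\rho_i)M_i-\rho_jA_i=2C_i,\qquad C_1=\sum_kc_k\langle x\rangle_k+G,\qquad C_2=\sum_kc_k\langle y\rangle_k+G. \tag{15}$$
Substituting (14) into the case $i=2$ and dividing by $\delta$, we obtain
$$\langle(y-\rho_1d)^2\rangle_2=M_2-2\rho_1U+\rho_1^2D_2=2\bar w^2+2c_1D_1+2G/\delta. \tag{16}$$

**Step 3: DDP.** The following description is that of [13]. Let a class 2 customer arrive at time 0 and find workload $V$. Let $J_1(t)$ be the class 1 work arriving in $(0,t]$. The customer waits
$$W=\min\{t\ge0:V+J_1(\gamma t)\le t\}.$$
It leaves waiting the class 1 arrivals in $(\gamma W,W]$ and the class 2 arrivals in $(0,W]$. Now $\gamma W$ is a stopping time for $J_1$, and $W$ does not involve later class 2 arrivals. Given $W$, the two counts are therefore independent Poisson variables with means $\lambda_1\beta W$ and $\lambda_2W$.

It follows that $\langle F(x,y)\rangle_2=EF(\beta W_2,W_2)$. Hence $D_1=\gamma w_2$, $w_2=\bar w/g$ and $\langle x\rangle_2=\beta w_2$, and these three values also hold for the equivalent RP. So (15) gives (a), and the right side of (16) equals $K$ for both policies. Under DDP the left side of (16) is $g^2M_2$, and $A_1=\beta^2M_2$. Together with (1), this proves (b).

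**Step 4: queue lengths under RP.** Let $r(n_1,n_2)$ be the rate of service starts with $(n_1,n_2)$ customers present, including the chosen one. Put
$$\Psi=\sum_{(n_1,n_2)\ne(0,0)}\frac{r(n_1,n_2)\,z_1^{n_1}z_2^{n_2}}{p_1n_1+p_2n_2}.$$
The selection rule gives $\lambda_k\Phi_k=p_k\,\partial\Psi/\partial z_k$, that is, $\Phi_k=-p_k\,\partial\Psi/\partial s_k$ (compare [14]). Equality of mixed derivatives yields
$$q\langle yF\rangle_1=p\langle xF\rangle_2\qquad\text{for all }F\text{ of degree at most one}. \tag{17}$$

For $F=1$ this reads $q(w_2+\delta D_1)=p(w_2-D_1)$, so $\gamma=(p-q)/(p+\delta q)$. Consequently $\omega=\delta q/(p+\delta q)$ and $\gamma=1-\omega-\omega/\delta$. Thus (17) can be written as
$$(\omega/\delta)\langle yF\rangle_1=(1-\omega)\langle xF\rangle_2.$$
Taking $F=d$ and $F=y$, and using (14), we get
$$D_2=\kappa U,\qquad (1+\omega)U-\rho_1\omega D_2=\gamma M_2+2\omega\bar wD_1.$$
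With (16) and $D_1=\gamma\bar w/g$, these give (2). Equation (3) follows from $A_1=\langle(y-d)^2\rangle_2$ and from (17) with $F=y$.

**Step 5: waiting times under RP.** We use the pairwise argument of [5]. Tag a waiting class $i$ customer at an instant when the residual service time is $R$ and $n_k$ other class $k$ customers are waiting. A class $k$ customer who is waiting, or who arrives during the tagged wait, goes first with probability $p_k/(p_i+p_k)$. The conditional mean residual wait $v$ is finite, so it satisfies
$$v=R+\sum_k\frac{p_k}{p_i+p_k}E(S_k)(n_k+\lambda_kv).$$
The time average of the sum of the residual waits of class $i$ customers is $\lambda_iE(W_i^2)/2$. Integrating over a service gives $E(Q_iR)=\lambda_iC_i$. Summing the last display over the waiting class $i$ customers therefore yields
$$\big(1-\rho_jp_j-\tfrac12\rho_i\big)E(W_i^2)=2C_i+\rho_iM_i+2\rho_jp_j\langle xy\rangle.$$
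The coefficient of $s_i^2s_j$ in (12) gives $2\langle xy\rangle+M_i=2\langle xy\rangle_i+A_i$, and (17) gives $p_j\langle xy\rangle_i=p_iA_i$. Hence $2p_j\langle xy\rangle=(1+p_i)A_i-p_jM_i$. Substituting this and (15) proves (4). ∎

### Proof of Lemma 3.5

Fix $\lambda_1,\lambda_2$ and $q\in(0,\frac12)$. In this proof, PP chooses class 2 with probability $q$, and $q'$ denotes the class 2 weight of the equivalent RP. Let $L$ equal $\ell$ with probability $1-\ell^5$ and $1/\ell$ with probability $\ell^5$. A class $i$ service is *long*, and distributed as $L$, with probability $\varepsilon/\lambda_i$. Otherwise it is *short* and has length $\varepsilon^3$. We first let $\varepsilon\to0$ and then $\ell\to0$.

**Step 1: reduction to one batch.** Consider the batch of customers who arrive during a time $L$, and let $X_k$ be the wait of member $k$ at the end of that time. Let a policy $\pi$ order the batch, with the waits frozen and no further arrivals. Let $\Lambda_k$ be the sum of $1/\lambda_{\text{class}(l)}$ over the members $l$ placed ahead of $k$. With $L'$ an independent copy of $L$, we claim that for $r=1,2$,
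$$\lambda_iE[(W_i^\pi)^r]=\phi_{i,r}(\varepsilon)+2\varepsilon^2E\sum_{k\text{ of class }i}\Lambda_k\big((X_k+L')^r-X_k^r\big)+o(\varepsilon^2). \tag{18}$$
Here $\phi_{i,r}$ does not depend on the policy, and the error is uniform in the policy parameters.

To prove this, attach to each service the arrivals during it as its children. The resulting family tree of a busy period does not depend on the policy. Its size $n$ has all moments bounded uniformly for small $\varepsilon$, and the sum of $W^r$ over the tree is $O(n^3)$. With probability $O(\varepsilon^3)$, the tree has a short service with a child or has at least three long services. By Hölder's inequality, this event contributes $o(\varepsilon^2)$.

Outside this event, a tree with more than one customer has a long root and at most one other long service, which belongs to the root's batch. Up to an error of $n\varepsilon^3$, the waits are then as follows. A member $k$ of that batch waits $X_k+L'$ if a long member precedes it, and $X_k$ otherwise. The children of the second long service wait until its end under every policy.

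Until the second long service starts, EDD, RP and PP follow the frozen order. Under DDP the short services change that order with a probability which tends to zero uniformly in $\beta$. Finally, busy periods with a long root occur at rate $2\varepsilon(1+o(1))$, and member $l$ is long with probability $\varepsilon/\lambda_{\text{class}(l)}$. This gives (18).

**Step 2: matching the means.** Let $a^\pi$ be the expected number of mixed pairs in the batch whose class 2 member is ahead, divided by $\lambda_1\lambda_2E(L^2)$. Then
$$a^{DDP}=\frac\beta2,\qquad a^{EDD}=\frac{E[((L-u)^+)^2]}{2E(L^2)},\qquad a^{RP}=q'.$$
Strict priority to class 1 has $a=0$, and global FCFS has $a=\frac12$. By (18) with $r=1$, the difference $w_1^\pi-w_1^{\pi'}$ is a fixed positive multiple of $\varepsilon^2(a^\pi-a^{\pi'})$, up to $o(\varepsilon^2)$.

As $\ell\to0$ we have $E(L^2)\sim\ell^2$. Batches with $L=1/\ell$ or with more than two members contribute $O(\ell^3)$ pairs in expectation, so $a^{PP}\to q$.

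Fix $\ell$ so small that $0<a^{PP}<\frac12$. For small $\varepsilon$, the PP vector then favours class 1. As $\varepsilon\to0$, the equivalent parameters converge to the unique solutions of $a^\pi=a^{PP}$. As $\ell\to0$, these solutions satisfy $\beta\to2q$, $q'\to q$ and, eventually, $u<\ell$.

**Step 3: the variances.** In (18) with $r=2$, the bracket has conditional mean $2X_kE(L)+E(L^2)$. The second summand contributes a multiple of the $r=1$ term, which is common to equivalent policies up to $o(\varepsilon^2)$. Define
$$B_i^\pi=\frac{1}{\lambda_iE(L^3)}\,E\sum_{k\text{ of class }i}X_k\Lambda_k,$$
which is continuous in the policy parameter. A strict inequality between two values $B_i^\pi$ at the limiting parameters implies the same inequality between the variances for small $\varepsilon$.

Given $L$, the expected sum in $B_i^\pi$ is $O(L^3)$. So as $\ell\to0$, only $L=1/\ell$ contributes. Divide the waits by $L$ and apply the law of large numbers. Then $B_i^\pi$ converges to
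$$\int_0^1v\,\big(F_{\rm own}(v)+F_{\rm other}(v)\big)\,dv,$$
where the two functions are the expected fractions of its own class and of the other class ahead of a customer with scaled wait $v$.

We have $F_{\rm own}=\frac12$ under RP and $F_{\rm own}=1-v$ under the other policies. Put
$$c=\frac{\lambda_1q}{\lambda_2(1-q)},\qquad I(c)=\int_0^1v\min\{1,c(1-v)\}\,dv.$$
The remaining fractions and the limits are as follows.

| Policy | $F_{\rm other}$, class 1 | $\lim B_1$ | $F_{\rm other}$, class 2 | $\lim B_2$ |
|---|---|---|---|---|
| DDP | $(1-\frac{v}{2q})^+$ | $\frac16+\frac23q^2$ | $1-2qv$ | $\frac23(1-q)$ |
| EDD | $1-v$ | $\frac13$ | $1-v$ | $\frac13$ |
| RP | $q$ | $\frac14+\frac q2$ | $1-q$ | $\frac34-\frac q2$ |
| PP | $\min\{1,c(1-v)\}$ | $\frac16+I(c)$ | $\min\{1,\frac{1-v}{c}\}$ | $\frac16+I(\frac1c)$ |

The function $I$ tends to 0 as $c\to0$ and to $\frac12$ as $c\to\infty$. For $q=\frac25$, the six limits in the first three rows lie strictly between $\frac16$ and $\frac23$. A small ratio $\lambda_1/\lambda_2$ therefore gives (a), and a large ratio gives (b). The same value of $q$ gives (c), and $q=\frac1{10}$ gives (d). ∎

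## Appendix B: Proofs of theorems

### Proof of Theorem 3.2

Apply Lemma 3.1 with $\varphi(y)=\beta y$, $\psi(y)=(y-u)^+$ and $y^*=u/(1-\beta)$. This gives the two convex orderings.

For strictness, take $f(x)=\log(1+e^x)$ in the proof of that lemma. For both $h_1$ and $h_2$, the function $H$ is then strictly increasing in one coordinate. With positive probability, $P(0,0)=(x,y)$ satisfies $0<x<\beta y$ and $y<u$. On this event, for $n=0$, we have $\tau=0<\tau'$, and $P(0,0)$ is below $z^*$ in both coordinates. Hence (11) is strictly negative, and by (7) the two laws of $W_i$ differ.

Since $E(W^2)=2\int_0^\infty E(W-t)^+dt$, distinct convex ordered laws with finite second moments have distinct variances.

The statements about $Q_i$ follow from (1). Indeed, Poisson mixing preserves the convex order, and $\operatorname{Var}Q_i=\lambda_i^2\operatorname{Var}W_i+\lambda_iw_i$. ∎

### Proof of Theorem 3.4

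Quantities without a superscript refer to RP. Put
$$k=\kappa-\gamma=\frac{\kappa\omega}{2},\qquad v=\rho_1\kappa,\qquad \xi=\frac{U}{M_2},\qquad J(t)=1-\rho_1(2-v)t.$$
Since $0<\omega<\beta$, we have $0<k<\gamma$ and $\kappa<1$. From (2) and direct expansion,
$$K=M_2J(\xi),\qquad \xi>\xi_0:=\gamma/\Gamma,\qquad J(\gamma)=g^2+\rho_1^2\gamma k. \tag{19}$$
Also $\operatorname{Var}Q_i=\lambda_i^2M_i+\lambda_iw_i-\lambda_i^2w_i^2$, so the queue length variances are ordered as the $M_i$ are.

**Step 1: the class 2 queue.** We show that $J(\xi)>g^2$. Suppose not. Then $2\bar w^2<K\le g^2M_2$, so (2) gives
$$\Gamma\xi<\gamma(1+\omega g)=\gamma\Gamma+\gamma\omega\rho_1k.$$
Using $\Gamma-\omega(2-v)=1-\omega$, we obtain
$$J(\xi)=J(\gamma)-\rho_1(2-v)(\xi-\gamma)>g^2+\rho_1^2\gamma k\,\frac{1-\omega}{\Gamma}>g^2,$$
a contradiction. Hence $J(\xi)>g^2$, and $M_2<K/g^2=M_2^{DDP}$.

**Step 2: class 1.** The inequality $J(\xi)>g^2$ says that $(2-v)\xi<\gamma(2-\rho_1\gamma)$. Moreover,
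$$\gamma(2-v)-(\gamma-k)(2-\rho_1\gamma)=2kg>0.$$
Together these give $(\gamma-k)\xi<\gamma^2$. In the notation of the proof of Lemma 3.3, $x-\beta y=\gamma y-d$, and so
$$\langle(x-\beta y)^2\rangle_2=M_2\big(\gamma^2-(\gamma-k)\xi\big)>0.$$
Now apply $\langle\cdot\rangle_2$ to the polynomial identity
$$(1-\rho_1)y^2+\frac{\rho_1}{\beta}x^2=\frac{(y-\rho_1d)^2}{g}+\frac{\rho_1(1-\rho_1)}{\beta g}(x-\beta y)^2.$$
By (16) and Lemma 3.3(b),
$$(1-\rho_1)M_2+\frac{\rho_1}{\beta}A_1>\frac Kg=(1-\rho_1)M_2^{DDP}+\frac{\rho_1}{\beta}A_1^{DDP}.$$
With Step 1 this gives $A_1>A_1^{DDP}$, and Lemma 3.3(a) gives $M_1>M_1^{DDP}$. This is the claim about $Q_1$. Inequality (5) for class 1 then follows from (4) and Lemma 3.3(b).

**Step 3: the lower bound for class 2.** By (3), (4) and (19),
$$\frac{E[(W_2^{RP})^2]}{E[(W_2^{DDP})^2]}=\frac{g^2F(\xi)}{1-\rho_1p-\rho_2/2},\qquad F(t)=\frac{1-\rho_1pt}{J(t)}. \tag{20}$$
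Since $2-v>p$, the function $F$ is strictly increasing on the half-line where $J>0$. It therefore suffices to show that $g^2F(\xi_0)\ge1-\rho_1p$.

We have $0\le\gamma-\xi_0\le\gamma\omega(1-v)$ and $\rho_1k=\omega v/2$. Thus
$$J(\xi_0)-g^2\le\rho_1\gamma\omega\Big[\frac v2+(2-v)(1-v)\Big]\le\rho_1\gamma\omega(2-v).$$
From $\delta\le1-v$ we get $\delta/(1+\delta)\le(1-v)/(2-v)$, so $\omega(2-v)\le\beta(1-v)\le\beta g$. Hence
$$\frac{J(\xi_0)}{g^2}\le1+\frac{\rho_1\gamma\beta}{g}.$$
On the other hand, $\gamma\le(2p-1)/p\le p$ and $1-\xi_0\ge\beta$. Therefore
$$\frac{1-\rho_1p\xi_0}{1-\rho_1p}=1+\frac{\rho_1p(1-\xi_0)}{1-\rho_1p}\ge1+\frac{\rho_1\gamma\beta}{g}.$$
The last two displays give $g^2F(\xi_0)\ge1-\rho_1p$, which proves (5) for class 2.

**Step 4: the upper bound for class 2.** We have $g^2F(\xi)<1-\rho_1p\gamma$. For $\xi\ge\gamma$ this follows from Step 1. For $\xi<\gamma$ it follows from the monotonicity of $F$ and $J(\gamma)>g^2$.

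Since $\beta=q(1+\delta)/(p+\delta q)$, we have $p\beta\le q(1+\delta)$. Hence
$$2\big(1-\rho_1p-\rho_2/2\big)-(1-\rho_1p\gamma)=\delta+\rho_1(q-p\beta)\ge\delta(1-\rho_1q)>0.$$
So the ratio (20) is less than 2.

As $p\downarrow\frac12$ we have $\gamma\to0$, and $\xi\to0$ by the first inequality of Step 2. The ratio then tends to $2/(2-\rho)$, which approaches 2 as $\rho\uparrow1$. ∎

### Proof of Theorem 4.1

For $j<N$, let $\varphi_j(t)=(b_N/b_j)t$ under DDP and $\varphi_j(t)=(t-u_N+u_j)^+$ under EDD. A class $N$ customer arriving at time 0 is preceded by the whole workload $V$ that it finds. At time $t$, it is also outranked by exactly those later class $j$ customers who arrived by time $t-\varphi_j(t)$. With $J_j$ denoting the input of class $j$ work,
$$W_N=\min\Big\{t\ge0:V+\sum_{j<N}J_j\big(t-\varphi_j(t)\big)\le t\Big\}.$$

Let $\bar\varphi=\sum_{j<N}\lambda_j\varphi_j\big/\sum_{j<N}\lambda_j$. Each function $t-\varphi_j(t)$ is non-decreasing, and the classes $j<N$ share one service time distribution. Hence the process in the display has the same law as $V+J(t-\bar\varphi(t))$, where $J$ is the input of these classes merged into one. So $W_N$ has the law of $W_2^{\bar\varphi}$ in the merged 2-class queue.

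Under DDP, $\bar\varphi(t)=\beta t$ for some $\beta\le1$. Under EDD, $\bar\varphi$ is a convex switching curve with $\bar\varphi(0)=0$, so $\bar\varphi(t)/t$ is non-decreasing. The crossing condition of Lemma 3.1 therefore holds. The two merged policies have the same class 2 mean, so they are equivalent by the conservation law. Lemma 3.1 completes the proof. ∎
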